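# Learning Automata with Artificial Barriers and Random Steps Yielding Globally Optimal Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial barriers make the Linear Reward-Inaction ($L_{R-I}$) scheme ergodic, but the usual small-step analysis does not say which equilibrium it favours in the long run. We first show that the answer can be very bad: with a constant step, a team with a common payoff may earn an arbitrarily small fraction of the optimal reward. We then make the step and the barrier point random, keeping their means. The mean dynamics are unchanged, yet the process becomes exactly solvable. In every common-payoff game, its stationary density is a power of the expected reward times a Dirichlet density. A companion scheme has an exact Gibbs law in every potential game. These formulas hold for any numbers of players and actions, with binary feedback, and without a small-step limit. It follows that linear automata storing only their action probabilities select the global optimum. We determine their mixing time up to polynomial factors. The same identity yields automata that attain the Stackelberg value of almost every bimatrix game and the max-min value of every two-team zero-sum game.

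## I. Introduction

A Learning Automaton (LA) keeps a probability vector over its actions. It draws an action, receives a reward or a penalty, and revises the vector. A scheme is *linear* if each revision moves the vector part of the way toward a point of the simplex. When several automata play a game, each sees only its own action and feedback.

**Artificial barriers**: The classical $L_{R-I}$ scheme is absorbed in pure strategies [2]. Lakshmivarahan and Narendra [3] reached mixed equilibria of $2\times2$ zero-sum games by adding small penalties. Hassan, Oommen and Yazidi [1] instead moved the targets of $L_{R-I}$ slightly inside the simplex, and analysed general $2\times2$ games through the mean dynamics [4]. They ask how to steer the automata to the superior of two stable equilibria, and how to extend the scheme to Stackelberg games. Both are questions about global optimization, which local stability does not settle.

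**Teams of LA**: In a common-payoff game, $L_{R-I}$ automata find local optima [2]. Estimator schemes find the global optimum by storing an estimate for every joint action [5]. Parameterized automata add noise to a gradient rule and are analysed through a limiting Langevin diffusion [6].

**Equilibrium selection**: Log-linear learning has an exact Gibbs law in potential games, but each player must know the payoffs of all its actions [7]. Payoff-based versions are analysed in a zero-temperature limit, using either exact payoffs [8] or increasingly large samples [9]. Chasparis [10], [11] characterizes the stochastically stable states of perturbed automata as the perturbation vanishes.

**Exactly solvable chains**: Our stationary laws have the form of Wright's distribution for the diffusions of population genetics [12]. Beta-distributed steps toward random vertices are known to produce Dirichlet laws [13], [14], and on an interval they are solvable for general direction probabilities [15]. Related piecewise deterministic processes have explicit invariant laws [16], which can survive the use of unbiased gradient estimates [17]. Lemma 1 belongs to this family. It covers arbitrary gradient drifts on a simplex, and the direction probabilities it requires are exactly those that binary reinforcement produces.

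**Objective and contribution of this paper**: We prove the following.

1. With a constant step, the scheme of [1] can select an arbitrarily poor equilibrium of a team game (Theorem 1).
2. With random steps, linear automata have closed-form stationary laws in all team games and all potential games (Theorem 2). To our knowledge, no such formula was known for a linear reinforcement scheme. These laws concentrate on global optima (Theorem 3).
3. The exponent of the mixing time is the depth of the deepest valley in the mixed extension (Theorem 4). In potential games it is never larger, and can be smaller, than that of fully informed log-linear learning.
4. The same automaton learns an optimal Stackelberg commitment (Theorem 5), and a team of automata learns its global max-min strategy against another team (Theorem 6).

In the positive results one player updates at a time, as in log-linear learning. We do not claim convergence to Nash equilibrium in arbitrary games.

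Section II gives the model and Section III treats constant steps. Section IV presents and analyses the new schemes. Section V treats Stackelberg games.

## II. The Game Model

There are $N$ players. Player $i$ has $m_i\ge2$ actions and a mixed strategy $p_i$ in the simplex $\Delta_i$, whose vertices are denoted by $e_b$. Let $A$ be the set of joint actions, let $\Delta=\prod_i\Delta_i$, and let $n=\sum_i(m_i-1)$ be its dimension.

In each round the players draw their actions independently. Given the joint action $a$, player $i$ is rewarded with probability $r_i(a)$ and penalized otherwise. This is a $P$-type environment. An $S$-type feedback in $[0,1]$ reduces to it by tossing a coin with that bias.

Let $u_{ib}(p)$ be the reward probability of action $b$ for player $i$, and let $\bar u_i=\sum_bp_{ib}u_{ib}$. For a differentiable function $F$, put
$$\partial_{ib}F(p)=\frac{d}{ds}F\big(p_i+s(e_b-p_i),\,p_{-i}\big)\Big|_{s=0}.$$
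Then $\sum_bp_{ib}\,\partial_{ib}F=0$. We distinguish two kinds of games.

- **Team games.** All players have the same reward function $r_i=d$, with $d>0$. The expected reward $D(p)$ is multilinear and satisfies $\partial_{ib}D=u_{ib}-D$.
- **Potential games.** Some function $\phi$ on $A$ satisfies $r_i(b,a_{-i})-r_i(a)=\phi(b,a_{-i})-\phi(a)$ for all $i,a,b$. Its multilinear extension $\Phi$ satisfies $\partial_{ib}\Phi=u_{ib}-\bar u_i$.

Every maximizer of $D$ or $\Phi$ is a Nash equilibrium. There may be many other equilibria.

## III. The $L_{R-I}$ with Artificial Barriers and a Constant Step

Write $\epsilon$ for the barrier, called $p_{min}$ in [1]. In that scheme a penalty changes nothing, and a reward for action $b$ gives
$$p_i\leftarrow p_i+\theta\,(v_b-p_i),\qquad v_b=(1-m_i\epsilon)e_b+\epsilon\mathbf 1. \tag{1}$$

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is an $N$-player team game, with two actions per player, that has the following property. Let all players use (1) in every round, with rewards independent given the joint action. For every $0<\epsilon\le1/(4N)$, all sufficiently small $\theta$, and every initial state within the barriers,*
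$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,D(p(t))\le3\eta\max_ad(a).$$

*Proof.* Call the actions $0$ and $1$, and let $z(a)$ count the zeros in $a$. Take $N$ large in terms of $\eta$. Put $\gamma=2^{-N}$ and
$$d(a)=\gamma\big(2^{-z(a)}+\eta\,\mathbf 1\{z(a)=N\}\big).$$
The maximum is $\gamma$, attained when everyone plays $1$. Let $x_i$ be the probability that player $i$ plays $1$, and let $Y=-\sum_i\log(1-x_i)$. The all-zero action has probability $e^{-Y}$, and
$$\mathbb E\,2^{-z(a)}=\prod_i\frac{1+x_i}2\le2^{-N}e^{Y}. \tag{2}$$
Assume $\theta\le1/(2N)$.

*Leaving the poor equilibrium.* A reward for action $1$ raises $Y$ by at most $2\theta$. A reward for action $0$ never raises it. If $Y\ge1$, some player $j$ has $x_j/(1-x_j)\ge1/N$, and hence $x_j\ge2\epsilon$. Rewarding that player for action $0$ lowers $Y$ by at least $\log(1+\theta/(2N))\ge\theta/(4N)$.

Let $f=\exp(NY/(10\theta))$, and let $f'$ be its value one round later. For a joint action $a\ne0$,
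$$\mathbb E[f'/f\mid a]\le\big(1+d(a)e^{N/5}\big)^N\le1+2Nd(a)e^{N/5}.$$
For $a=0$ and $Y\ge1$, this expectation is at most $1-\gamma\eta(1-e^{-1/40})\le1-\gamma\eta/41$. By (2), on $1\le Y\le N/10$ we get
$$\mathbb E[f'/f]-1\le\gamma\Big(2N2^{-N}e^{3N/10}-\frac\eta{41}e^{-N/10}\Big).$$
This is negative for large $N$, since $\log2>0.4$.

One round from $\{Y\le1\}$ leads to $Y\le2$. By optional stopping, an excursion from $\{Y\le1\}$ exceeds $N/10$ with probability at most
$$\rho_1=\exp\Big(-\frac N{10\theta}\Big(\frac N{10}-2\Big)\Big).$$

*Returning to it.* Call a round active if someone is rewarded. This has probability between $4^{-N}$ and $ND$. Since $u_{i0}\ge u_{i1}/2$, we have $u_{i0}\ge D/2$. The probability that $i$ plays $0$ and is the only player rewarded is therefore at least
$$(1-x_i)u_{i0}(1-\gamma)^{N-1}\ge(1-x_i)D/4.$$
Given that the round is active, it is at least $(1-x_i)/(4N)$.

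After $j$ such rewards, $x_i\le\epsilon+(1-\epsilon)e^{-\theta j}$. Giving $J=\lceil\theta^{-1}\log(4N)\rceil$ of them to each player in turn makes every $x_i\le1/(2N)$, and so $Y\le1$. Initially $1-x_i\ge\epsilon$, and comparison with an integral gives $\prod_{j\ge1}(1-e^{-\theta j})\ge e^{-2/\theta}$. The next $NJ$ active rounds thus follow this pattern with probability at least
$$\rho_2=\big[\epsilon\,e^{-2/\theta}(8N)^{-J}\big]^N.$$
From any state, the expected time to reach $\{Y\le1\}$ is at most $4^NNJ/\rho_2$.

At most $T$ excursions begin in $T$ rounds. Hence the long-run expected fraction of rounds with $Y>N/10$ is at most $4^NNJ\rho_1/\rho_2$. As $\theta\to0$,
$$\theta\log(\rho_1/\rho_2)\to-\frac N{10}\Big(\frac N{10}-2\Big)+N\big(2+\log(4N)\log(8N)\big).$$
The limit is negative for large $N$, so the fraction tends to zero. In all other rounds, (2) gives $D\le\gamma(2^{-N}e^{N/10}+\eta)\le2\eta\gamma$. ∎

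If only one randomly chosen player updates in each round, the same proof applies with changes in some factors of $N$.

## IV. Game Theoretical LA with Artificial Barriers and Random Steps

### A. The Schemes

Fix $K>0$ and $\alpha>0$, and put $M_i=K+m_i\alpha$. Player $i$ *reinforces* an action $b$ as follows.

1. With probability $K/M_i$ it sets $c=b$. Otherwise it draws $c$ uniformly from its actions.
2. It independently draws $\theta$ from the $\mathrm{Beta}(1,M_i)$ density $M_i(1-\theta)^{M_i-1}$.
3. It sets $p_i\leftarrow p_i+\theta(e_c-p_i)$.

We study two schemes. In both, a rewarded player reinforces the action it played.

- **Reward-Inaction (RI).** A penalized player does nothing.
- **Reward-Neutral (RN).** A penalized player reinforces a fresh sample from $p_i$.

The step has mean $1/(M_i+1)$. The target $e_c$ has mean $v_b$, with $\epsilon=\alpha/M_i$. Thus RI has exactly the expected increment of (1). The barrier now acts in the mean, and is no longer a hard bound on the probabilities.

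Each player has an independent Poisson clock of rate one. At each ring a round is played, and only the owner of the clock updates. Equivalently, one uniformly chosen player updates in each round. Let $P$ be the transition kernel of one round.

### B. The Stationary Law

The following identity concerns a single simplex, so we drop the player index.

**Lemma 1.** *Let $\rho$ be a positive $C^1$ function on the closed simplex with $m$ vertices, and let $M=K+m\alpha$. Suppose that the numbers*
$$w_c(p)=\frac{\alpha+p_c\big(K+\partial_c\log\rho(p)\big)}{M}, \tag{3}$$
*which sum to one, are nonnegative. Draw $c$ from $w(p)$ and, independently, $\theta$ from $\mathrm{Beta}(1,M)$. Then the move $p\mapsto p+\theta(e_c-p)$ preserves the measure $\rho(p)\prod_bp_b^{\alpha-1}\,dp$.*

*Proof.* Put $G(p)=\rho(p)\prod_bp_b^\alpha$, so that the measure has density $G/\prod_bp_b$. Since $\partial_c\log G=\partial_c\log\rho+\alpha/p_c-m\alpha$, equation (3) says that
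$$MG\,w_c/p_c=MG+\partial_cG.$$

Fix an interior point $y$. A move with target $c$ and step $\theta$ arrives at $y$ from
$$p(\theta)=\frac{y-\theta e_c}{1-\theta},\qquad0<\theta<y_c.$$
For fixed $\theta$, the map $y\mapsto p(\theta)$ has Jacobian $(1-\theta)^{-(m-1)}$. The same factor appears in $\prod_{b\ne c}p_b(\theta)=(1-\theta)^{-(m-1)}\prod_{b\ne c}y_b$, and the two cancel. The density arriving at $y$ with target $c$ is therefore
$$\frac{y_c}{\prod_by_b}\int_0^{y_c}(1-\theta)^{M-1}\,(MG+\partial_cG)(p(\theta))\,d\theta.$$

Because $p'(\theta)=-(e_c-p(\theta))/(1-\theta)$, the integrand is the derivative of $-(1-\theta)^MG(p(\theta))$. At $\theta=y_c$ the coordinate $p_c$ vanishes, and so does $G$. The integral thus equals $G(y)$. Summing over $c$ gives $G(y)/\prod_by_b$. ∎

**Lemma 2.** *Let $\ell=\sum_im_i$. Put $\kappa=\min_{i,a}r_i(a)$ for RI and $\kappa=1$ for RN. In any game,*
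$$P^\ell(p,dy)\ge\Big(\frac{\kappa\alpha}N\Big)^{\ell}\prod_i\frac1{M_i}\Big(\min_b\frac{y_{ib}}{p_{ib}}\Big)^{M_i}dy. \tag{4}$$

*Proof.* In every state, player $i$ moves toward any specified vertex with probability at least $\kappa\alpha/(NM_i)$. It suffices to consider the sequence in which each player in turn moves once toward each of its vertices.

Fix a player and let its steps be $\theta_1,\dots,\theta_m$. It ends at $y=sp+z$, where
$$z_b=\theta_b\prod_{c>b}(1-\theta_c),\qquad s=\prod_b(1-\theta_b)=1-\sum_bz_b.$$
The steps have joint density $M^ms^{M-1}$. The map from the steps to $z$ is a bijection onto $\{z>0,\ \sum_bz_b<1\}$ with Jacobian at most one. So $z$ has density at least $M^ms^{M-1}$.

The change of variables $z\mapsto(y_1,\dots,y_{m-1},s)$ preserves volume, and $z>0$ means $s<\min_by_b/p_b$. Integrating over $s$ bounds the density of $y$ below by $M^{m-1}(\min_by_b/p_b)^M$. Multiplying by the probabilities of the targets, and then over the players, gives (4). ∎

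Since $y_{ib}/p_{ib}\ge y_{ib}$, inequality (4) implies Doeblin's condition when $\kappa>0$. There is then a unique stationary law, approached exponentially fast in total variation, uniformly in the initial state.

Let $\nu$ be the product of the $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ laws on the simplices $\Delta_i$. Its density is proportional to $\prod_{i,b}p_{ib}^{\alpha-1}$.

**Theorem 2.** *Let $K,\alpha>0$ be arbitrary. In every team game, the stationary law of RI is*
$$\pi(dp)\propto D(p)^{K-1}\,\nu(dp). \tag{5}$$
*In every potential game, the stationary law of RN is*
$$\pi(dp)\propto e^{K\Phi(p)}\,\nu(dp). \tag{6}$$

*Proof.* We show that an update of player $i$ preserves the stated law for each fixed $p_{-i}$.

Under RI the player moves with probability $D(p)$. Given that it moves, it reinforces $b$ with probability
$$p_{ib}u_{ib}/D=p_{ib}(1+\partial_{ib}\log D).$$
Its target therefore has law (3) with $\rho=D^K$. The part of the measure $D^{K-1}\nu$ that moves is $D^K\nu$, which is preserved by Lemma 1. The remaining part stays in place.

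Under RN the player always moves. It reinforces $b$ with probability
$$p_{ib}u_{ib}+(1-\bar u_i)p_{ib}=p_{ib}(1+\partial_{ib}\Phi). \tag{7}$$
Its target has law (3) with $\rho=e^{K\Phi}$, and Lemma 1 applies again. ∎

### C. Selection of the Global Optimum

**Theorem 3.** *Let $K$ be a positive integer and put*
$$\delta=\frac{\log|A|}K+n\,\frac\alpha K\log\Big(1+\frac K\alpha\Big).$$
*Under (5), $\mathbb E_\pi D\ge e^{-\delta}\max d$. Under (6), $\mathbb E_\pi\Phi\ge\max\phi-\delta$.*

The error $\delta$ does not depend on the payoffs. It vanishes as the mean step and the barrier tend to zero, at any relative speed. This includes the order of limits used in Theorem 1.

*Proof.* Let $a^*$ maximize $d$ or $\phi$, and put $g(p)=\prod_ip_{ia_i^*}$. The Dirichlet moment formula gives
$$\int g^K d\nu=\prod_i\frac1{m_i}\prod_{j=1}^{K-1}\Big(1+\frac{(m_i-1)\alpha}{\alpha+j}\Big)^{-1}\ge e^{-K\delta},$$
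because $\sum_{j=1}^{K-1}(\alpha+j)^{-1}\le\log(1+K/\alpha)$.

In a team game, $D\ge g\max d$. Write $Z_s=\int D^sd\nu$. Jensen's inequality gives $Z_{K-1}\le Z_K^{(K-1)/K}$, so
$$\mathbb E_\pi D=Z_K/Z_{K-1}\ge Z_K^{1/K}\ge e^{-\delta}\max d.$$

In a potential game, changing one action changes $\phi$ by at most one. Hence
$$\Phi\ge\max\phi-\sum_i(1-p_{ia_i^*})\ge\max\phi+\log g.$$
Convexity of $s\mapsto\log\int e^{s\Phi}d\nu$ now gives
$$\mathbb E_\pi\Phi\ge\frac1K\log\int e^{K\Phi}d\nu\ge\max\phi-\delta.\qquad\blacksquare$$

*Two pure equilibria and one mixed equilibrium.* Consider Case 3 of [1], with reward matrices $R=(r_{ij})$ and $C=(c_{ij})$ and strict equilibria on the diagonal. Put $L=r_{11}+r_{22}-r_{12}-r_{21}$, and define $L'$ likewise from $C$. Let $p,q$ be the probabilities of the first actions, and $(p_{\rm opt},q_{\rm opt})$ the mixed equilibrium.

Suppose the players use RN with parameters satisfying $K_AL=K_BL'$. In a symmetric game this means equal parameters. The proof of Theorem 2 gives the stationary law
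$$\pi\propto\exp\big(K_AL(p-p_{\rm opt})(q-q_{\rm opt})\big)\,\nu.$$
The exponent is larger at $p=q=1$ than at $p=q=0$ exactly when
$$(r_{11}-r_{21})(c_{11}-c_{12})>(r_{22}-r_{12})(c_{22}-c_{21}).$$
Private feedback therefore selects the risk-dominant equilibrium.

Suppose instead that a fair coin picks one player's feedback and both players use it. They then play the common-payoff game $(R+C)/2$. A Pareto-superior equilibrium is the unique maximizer of this matrix, so one shared bit per round selects it.

### D. Speed of Convergence

Take $\alpha=1$. Let $U=\log D$ for RI and $U=\Phi$ for RN. Fix a maximizer $p^*$ of $U$, with value $U^*$. Let $H(p)$ be the supremum, over continuous paths in $\Delta$ from $p$ to $p^*$, of the minimum of $U$ along the path. Define the depth
$$\Gamma=\sup_{p\in\Delta}\big(U(p)-H(p)\big).$$
Let $t_{\rm mix}$ be the first time at which, from every initial state, the law of the process is within $1/4$ of $\pi$ in total variation.

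**Theorem 4.** *As $K\to\infty$, with implied constants depending only on the game,*
$$K^{-O(1)}e^{K\Gamma}\le t_{\rm mix}\le K^{O(1)}e^{K\Gamma}.$$

*Proof.* We use the maximum norm, and write $h=1/K$ and $m=\max_im_i$. Since $U$ is Lipschitz, Theorem 2 gives
$$K^{-O(1)}e^{K(U(p)-U^*)}\le\frac{d\pi}{dp}(p)\le K^{O(1)}e^{K(U(p)-U^*)}. \tag{8}$$

*Upper bound.* We adapt the path method of Holley and Stroock [18]. Put $r=h/(8m)$. Choose a maximal $r$-separated set of centres in $\Delta$, and assign each point to a nearest centre. Each resulting cell lies within $r$ of its centre and contains all points of $\Delta$ closer than $r/2$ to it. There are thus $K^{O(1)}$ cells, each of volume at least $K^{-O(1)}$. Call two cells adjacent if their centres are within $3r$.

Let $Q,Q'$ be adjacent, and let $z$ be the centre of $Q$. Consider
$$S=\{y\in\Delta:\ y_{ib}\ge(1-h)(z_{ib}+4r)\text{ for all }i,b\}.$$
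For each player these lower bounds sum to at most $1-h/2$, so $S$ has volume at least $K^{-O(1)}$. For $p\in Q\cup Q'$ and $y\in S$, we have $y_{ib}\ge(1-h)p_{ib}$. Lemma 2 then gives
$$P^\ell(p,\cdot)\ge K^{-O(1)}\,\mathrm{Unif}(S).$$

Let $X_0,X_1,\dots$ be the stationary chain with kernel $P$. For $f\in L^2(\pi)$, put $\mathcal E=\mathbb E(f(X_\ell)-f(X_0))^2$. Let $f_S$ be the uniform average of $f$ on $S$, and $f_Q$ its $\pi$-average on $Q$. By Jensen's inequality, $\int_{Q\cup Q'}(f-f_S)^2d\pi\le K^{O(1)}\mathcal E$. Hence
$$\int_Q(f-f_Q)^2d\pi\le K^{O(1)}\mathcal E,\qquad(f_Q-f_{Q'})^2\le\frac{K^{O(1)}\mathcal E}{\min(\pi(Q),\pi(Q'))}. \tag{9}$$

The centre $z$ of any cell $Q$ is joined to $p^*$ by a path on which $U\ge U(z)-\Gamma-h$. Sample this path at spacing at most $r$, take the corresponding cells, and erase loops. This gives a chain of at most $K^{O(1)}$ adjacent cells from $Q$ to the cell $Q^*$ containing $p^*$. By (8), each has mass at least $K^{-O(1)}e^{-K\Gamma}\pi(Q)$. Applying (9) along the chain and summing over $Q$ yields
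$$\mathrm{Var}_\pi f\le\int(f-f_{Q^*})^2d\pi\le K^{O(1)}e^{K\Gamma}\mathcal E.$$

The triangle inequality and stationarity give $\mathcal E\le2\ell^2\langle f,(I-P)f\rangle_\pi$. The generator $N(P-I)$ and its adjoint have the same quadratic form. Densities with respect to $\pi$ therefore converge in $L^2(\pi)$ at exponential rate at least $K^{-O(1)}e^{-K\Gamma}$.

It remains to handle an arbitrary start. By Lemma 2, $P^\ell(p,\cdot)$ dominates $K^{-O(1)}$ times the uniform law on $(1-h)p+h\Delta$. Split off this component in each block of $\ell$ rounds. With probability at least $7/8$, it is used within time $K^{O(1)}$. At that moment the conditional law of the state has density at most $e^{O(K)}$ with respect to $\pi$. A further time $K^{O(1)}e^{K\Gamma}$ brings it within $1/8$ of $\pi$.

*Lower bound.* If $\Gamma=0$, it suffices to note that $\pi$ has no atoms and that no clock rings before time $t$ with probability $e^{-Nt}$.

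Let $\Gamma>0$. Choose $p$ with $U(p)-H(p)\ge\Gamma-h$, and put $v=H(p)$. For large $K$, the balls of radius $h$ around $p$ and $p^*$ lie in different components of $\{U>v\}$. Leaving either component requires a move whose segment meets $\{U\le v\}$.

The variable $-\log(1-\theta)$ is exponential with rate $M_i$. By lack of memory, a move that meets $\{U\le v\}$ stops within distance $h$ of the first meeting point with probability at least $1-1/e$. In stationarity, the rate of such moves is therefore at most
$$2N\,\pi\big(U\le v+O(h)\big)\le K^{O(1)}e^{K(v-U^*)}.$$
Each of the two balls has mass at least $K^{-O(1)}e^{K(U(p)-U^*)}$. Start from $\pi$ conditioned on either ball. The probability of leaving its component by time $t$ is then at most $tK^{O(1)}e^{-K\Gamma}$. While this is below $1/4$, the two laws are more than $1/2$ apart, so they cannot both be within $1/4$ of $\pi$. ∎

For log-linear learning at inverse temperature $K$, the corresponding exponent is the depth measured along unilateral changes of pure actions (cf. [18]). Our $\Gamma$ is never larger. Indeed, by multilinearity every mixed profile has a nondecreasing path to a vertex, and from there one can follow edges of $\Delta$. When two players with two actions are rewarded exactly for matching, $\Gamma=1/2$, whereas the pure depth is $1$.

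## V. Game Theoretical LA for Stackelberg Games

### A. A Follower Who Observes the Commitment

A defender has $m$ actions and reward matrix $R$, with entries in $(0,1]$. An attacker has $m'$ actions and payoff matrix $C$, with entries in $[0,1]$. In each round the defender deploys a mixed strategy $y$. The attacker observes $y$ and plays a best reply, breaking ties by any fixed rule. Let $V(y)$ be the defender's resulting reward probability. The defender knows neither matrix and does not observe the attack.

The Stackelberg value $v^*$ is the maximum of $y^\intercal Re_j$ over all $y$ and all best replies $j$ to $y$. Let $(y^*,j^*)$ attain it. We assume that $j^*$ is the unique best reply to some strategy $y^0$, by a margin $g>0$. This holds for almost every game. The largest achievable margin of any column shifts linearly when a constant is added to that column, so it is zero only on a null set.

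The function $V$ is usually discontinuous. We smooth it by sampling, as in the sparse strategies of [19]. The automaton stores one vector $p$ and uses a sample size $k$.

1. It draws $a_1,\dots,a_k$ independently from $p$ and deploys $y=\frac1k\sum_je_{a_j}$.
2. It executes an action drawn afresh from $y$.
3. On a reward it reinforces $a_1$. On a penalty it does nothing.

Let $B(p)=\mathbb E\,V(y)$ be its reward probability in state $p$.

**Theorem 5.** *The stationary law of this automaton is $\pi(dp)\propto B(p)^{K/k-1}\nu(dp)$. If $\alpha=1$ and $K$ is a positive multiple of $k$, then for every $s\in(0,1)$ its long-run reward satisfies*
$$\mathbb E_\pi B\ge v^*-s-m'e^{-ks^2g^2/2}-\frac{km\log(K+1)}K.$$
*The loss can thus be made arbitrarily small by choosing $k$, and then $K$, large.*

*Proof.* By symmetry of the samples, $\partial_bB=k\big(\mathbb E[V(y)\mid a_1=b]-B\big)$. Given a reward, action $b$ is therefore reinforced with probability $p_b(1+\frac1k\partial_b\log B)$. The target has law (3) with $\rho=B^{K/k}$. The automaton moves with probability $B(p)>0$, so the stationary law follows as in Theorem 2.

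Take $p=(1-s)y^*+sy^0$. Against $p$, the reply $j^*$ wins by at least $sg$, and $p^\intercal Re_{j^*}\ge v^*-s$. By Hoeffding's inequality, $j^*$ fails to be the unique best reply to the sampled $y$ with probability at most $m'e^{-ks^2g^2/2}$. Hence
$$\max B\ge v^*-s-m'e^{-ks^2g^2/2}.$$

The function $B^{K/k}$ is a homogeneous polynomial of degree $K$ with nonnegative coefficients. Each monomial $p^\beta$ of that degree satisfies
$$p^\beta\le\frac{\beta!}{K!},\qquad\int p^\beta d\nu=\frac{\beta!\,(m-1)!}{(K+m-1)!},$$
where $\beta!=\prod_b\beta_b!$. It follows that $\int B^{K/k}d\nu\ge(K+1)^{-m}(\max B)^{K/k}$. The Jensen argument of Theorem 3 gives
$$\mathbb E_\pi B\ge(K+1)^{-km/K}\max B\ge\max B-\frac{km\log(K+1)}K.\qquad\blacksquare$$

### B. A Team of Followers Who Learn

Now let a team of defenders, with profile $p$, face a team of attackers, with profile $q$. No player observes another. Each defender is rewarded with probability $d(a)$ and each attacker with probability $1-d(a)$. Let $D(p,q)$ be the multilinear extension of $d$. The defenders' optimal guarantee is
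$$v=\max_p\min_qD(p,q).$$
Against a single attacker, this is the team-maxmin value of [20]. The problem is nonconvex because teammates randomize independently.

All players use RN with $\alpha=1$. The defenders' clocks have rate one and the attackers' clocks have rate $\lambda$. Put
$$Z(p)=\int e^{-KD(p,q)}\nu(dq).$$
The proof below uses the idea, familiar from statistical physics [21], that slow variables feel the free energy of fast ones.

**Theorem 6.** *As $\lambda\to\infty$, the stationary law of the defenders' profile converges in total variation to $\pi(dp)\propto\nu(dp)/Z(p)$. With $N$ and $n$ counting both teams, and $K\ge1$,*
$$\mathbb E_\pi\min_qD(p,q)\ge v-\frac{N+n\log K}K.$$

*Proof.* The joint process has a unique stationary law by the argument of Lemma 2. Let $\mu_\lambda$ be its $p$-marginal.

For fixed $p$, the attackers play a potential game. By Theorem 2 their stationary law is
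$$\pi_p(dq)=e^{-KD(p,q)}\nu(dq)/Z(p).$$
By Lemma 2 they approach it at an exponential rate proportional to $\lambda$, uniformly in $p$.

Observe the stationary process just before the rings of the defenders' clocks. These rings are Poisson, so the observed state has the stationary law. Between them, $p$ is frozen for an exponential time of fixed mean. The joint stationary law is therefore within $O(1/\lambda)$ of $\mu_\lambda(dp)\pi_p(dq)$. Let $\bar P$ be the defenders' kernel when $q$ is drawn from $\pi_p$. Then
$$\|\mu_\lambda\bar P-\mu_\lambda\|_{TV}=O(1/\lambda).$$

Put $F=-\frac1K\log Z$. Differentiation gives $\partial_{ib}F=\int\partial_{ib}D\,d\pi_p$. The probabilities (7) are affine in the payoffs, so under $\bar P$ the targets have law (3) with $\rho=e^{KF}=1/Z$. By Lemma 1, $\bar P$ preserves $\pi$. It also satisfies Doeblin's condition, so $\|\mu_\lambda-\pi\|_{TV}=O(1/\lambda)$.

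For the bound, let the defenders number $N_1$, with dimension $n_1$, and the attackers $N_2$, with dimension $n_2$. Shrink the attackers' strategy space by the factor $1/K$ around a minimizer of $D(p,\cdot)$. The resulting set has measure $K^{-n_2}$, and on it $D$ exceeds its minimum by at most $N_2/K$. Hence
$$\min_qD(p,q)\le F(p)\le\min_qD(p,q)+\frac{N_2+n_2\log K}K.$$
Shrinking the defenders' space around a max-min profile gives, in the same way,
$$\mathbb E_\pi F\ge\frac1K\log\int e^{KF}d\nu\ge v-\frac{N_1+n_1\log K}K.$$
Combining the two estimates completes the proof. ∎

## VI. Conclusion

The mean dynamics of a linear automaton do not determine the equilibrium it selects. The constant-step barrier scheme and RI have the same expected update. The first can lose almost all of the available reward, while the second approaches the global optimum of every team game. One identity gives the stationary law for teams, potential games and Stackelberg leaders, and, in the limit of fast followers, for two opposing teams.

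Global selection takes exponential time when the landscape has deep valleys, and Theorem 4 gives the exact exponent. Two questions remain open. One is whether any other family of step distributions makes linear teams globally optimal. The other is which equilibrium these schemes select in games without a potential.

## References

[1] I. Hassan, B. J. Oommen and A. Yazidi, "Adaptive learning with artificial barriers yielding Nash equilibria in general games," arXiv:2203.15780, 2022.

[2] P. S. Sastry, V. V. Phansalkar and M. A. L. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, 1994.

[3] S. Lakshmivarahan and K. S. Narendra, "Learning algorithms for two-person zero-sum stochastic games with incomplete information: A unified approach," *SIAM J. Control Optim.*, 1982.

[4] M. F. Norman, *Markov Processes and Learning Models*, Academic Press, 1972.

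[5] M. A. L. Thathachar and P. S. Sastry, "Learning optimal discriminant functions through a cooperative game of automata," *IEEE Trans. Syst., Man, Cybern.*, 1987.

[6] M. A. L. Thathachar and V. V. Phansalkar, "Learning the global maximum with parameterized learning automata," *IEEE Trans. Neural Netw.*, 1995.

[7] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, 1993.

[8] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games Econ. Behav.*, 2012.

[9] D. S. Leslie and J. R. Marden, "Equilibrium selection in potential games with noisy rewards," *NetGCooP*, 2011.

[10] G. C. Chasparis, "Stochastic stability of perturbed learning automata in positive-utility games," arXiv:1709.05859, 2017.

[11] G. C. Chasparis, "Aspiration-based perturbed learning automata in weakly-acyclic games with noisy utility measurements," arXiv:2511.18418, 2025.

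[12] S. Wright, "The distribution of gene frequencies in populations," *Proc. Natl. Acad. Sci. USA*, 1937.

[13] J. Sethuraman, "A constructive definition of Dirichlet priors," *Statist. Sinica*, 1994.

[14] T.-M. Nguyen and S. Volkov, "On a class of random walks in simplexes," *J. Appl. Probab.*, 2020.

[15] S. McKinlay and K. Borovkov, "On explicit form of the stationary distributions for a class of bounded Markov chains," *J. Appl. Probab.*, 2016.

[16] A. Faggionato, D. Gabrielli and M. Ribezzi Crivellari, "Non-equilibrium thermodynamics of piecewise deterministic Markov processes," *J. Stat. Phys.*, 2009.

[17] J. Bierkens, P. Fearnhead and G. Roberts, "The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data," *Ann. Statist.*, 2019.

[18] R. Holley and D. Stroock, "Simulated annealing via Sobolev inequalities," *Comm. Math. Phys.*, 1988.

[19] R. J. Lipton, E. Markakis and A. Mehta, "Playing large games using simple strategies," *ACM Conf. Electronic Commerce*, 2003.

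[20] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games Econ. Behav.*, 1997.

[21] A. C. C. Coolen, R. W. Penney and D. Sherrington, "Coupled dynamics of fast spins and slow interactions: An alternative perspective on replicas," *Phys. Rev. B*, 1993.
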